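# Must Shallow Evaluation Stop at $B^2$? A Cubic Horizon for Best-of-$K$ Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the joint law of $B$ score-ordered correctness labels predict Best-of-$K$ success beyond $K\asymp B^2$? In the worst case it cannot, and joint labels then add nothing to rank accuracies. We refine this worst-case theorem to a bound for individual records. If a record comes from a monotone response, every population with that record has nearly the same Best-of-$K$ success for $K\ll B^3$. The competing responses may be arbitrary and may vary across prompts. Rank accuracies alone stop at $B^2$ even under monotonicity. More generally, let $\gamma\in[B^{-2},B^2]$ bound the depth-two gain plus a one-sided slope. The horizon is then at least of order $B^3/\sqrt\gamma$, up to a logarithmic factor that is absent for monotone responses. Exact collisions match this formula at both ends of its range. In particular, monotone responses with gain at most $B^{-2}$ have horizon $\Theta(B^4)$.

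## 1 Introduction

A depth-$B$ evaluation sorts $B$ candidates by score and records which are correct. Deployment takes the top candidate among $K\gg B$. The main theorem of Anonymous (2026, Theorem 3.1) finds the largest Best-of-$K$ gap between two responses whose records have the same law. The gap equals the one left by rank accuracies, and it becomes constant at $K\asymp B^2$.

That value is a maximum over records, attained by responses that jump between zero and one $B$ times. An evaluator holds one particular record. Does the quadratic limit apply to it when, for example, higher scores mean higher correctness? Anonymous (2026, Appendix A.7) shows that joint labels help for monotone responses at $(B,K)=(4,16)$ and leaves the monotone horizon open.

We show that joint labels change the exponent. The record of any monotone response determines Best-of-$K$ success to fixed accuracy up to order $B^3$. The same holds for responses whose slope is bounded in just one direction, such as one that rises gradually and collapses among the top scores. No shape assumption is placed on competing explanations of the record, so the improvement holds within the unrestricted model of the earlier theorem.

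Two families of collisions delimit the result. One shows that the monotone horizon is at most of order $B^4$, and this order is exact for small depth-two gain. The other restores the quadratic horizon using slopes of order $B^2$. Up to logarithms, our bound shows that such steep slopes are necessary, in both directions.

## 2 Related Work

**Limits of extrapolation.** Dorner et al. (2026) show that similar small-budget curves can have different limits. Fitas (2026) computes the ambiguity left by all small-budget means, which carry the same information as rank accuracies. The closest work is Anonymous (2026), whose observation model we use. Its quadratic horizon is the benchmark we improve.

**Certificates from words and moments.** Hàn et al. (2021) identify piecewise-polynomial responses from finitely many word probabilities by integrating a square that vanishes on the true path. Our certificate is an approximate, localized form of their device. Kousholt & Schulte (2021) bound the global area discrepancy of convex bodies with equal moments. Best-of-$K$ needs much finer control near one endpoint.

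**Cubic strings and cancellation.** Our differential equation is the cubic string of Lundmark & Szmigielski (2005). Its polynomials, their positivity and their Christoffel–Darboux identities belong to the theory of Bertola et al. (2010). We prove the forms we need, using the classical ideas of Prüfer's angle and Carleman's criterion. Our collisions rest on the cancellation of Uhrig (2007) and Yang & Liu (2008), which we derive by the rotation argument of Murota et al. (2026). Integrating a collision to obtain monotone responses is taken from Anonymous (2026, Lemma A.2). We add a linear change of coordinates that makes the gap nearly one.

## 3 Limits for individual records

### 3.1 Target, words and ambiguity

A *response* is a measurable $\eta:[0,1]\to[0,1]$, giving the probability of correctness at each score percentile. Its target and its depth-$B$ word law are

$$\theta_K(\eta)=\int_0^1Ku^{K-1}\eta(u)\,du,\qquad p_B(\eta)_w=B!\int_{u_1<\dots<u_B}\prod_{i=1}^B\eta(u_i)^{w_i}(1-\eta(u_i))^{1-w_i}\,du,$$

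for $w\in\{0,1\}^B$. A *population* $\Pi$ is a distribution over responses, with averages $\theta_K(\Pi)$ and $p_B(\Pi)$. The ambiguity of the record of $\eta$ is

$$\Omega_{B,K}(\eta)=\sup\{|\theta_K(\Pi)-\theta_K(\eta)|:\ p_B(\Pi)=p_B(\eta)\}.$$

Let $\Delta_{B,K}$ be the $L^1$ distance from $Ku^{K-1}$ to the polynomials of degree below $B$. Anonymous (2026, Theorem 3.1 and Eq. (23)) gives

$$\sup_\eta\Omega_{B,K}(\eta)=\Delta_{B,K}\le\pi\sqrt{2K}/(B+1).\tag{1}$$

The upper bound there uses only rank means, so it also covers populations.

### 3.2 Beyond the quadratic horizon

Say that $\eta$ has *one-sided slope* $L\ge0$ if $\eta(u)+Lu$ is nondecreasing or $\eta(u)-Lu$ is nonincreasing. Monotone responses have $L=0$. Continuity is not required.

**Theorem 3.1 (Ambiguity of a record).** *There are universal $C,c>0$ with the following property. Let $\eta$ have one-sided slope $L$, and put $\gamma=|\theta_2(\eta)-\theta_1(\eta)|+L$. For all integers $B,K\ge1$,*

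$$\Omega_{B,K}(\eta)\le C\left(\frac{(K+\gamma K^2)\log^6(2+L)}{B^6}\right)^{c}.\tag{2}$$

*In particular, every monotone response satisfies $\Omega_{B,K}(\eta)\le C(K/B^3)^{2c}$.*

**Polynomials adapted to the response.** Rank means integrate ordinary polynomials, which resolve distances of order $B^{-2}$ at an endpoint. Words also determine iterated integrals of the response itself. For a monotone response, these include the Taylor coefficients in $\lambda$ of a third-order equation whose decaying solution resolves distances $\lambda^{-1/2}$. About $(\lambda\gamma)^{1/6}$ coefficients suffice to approximate that solution (Appendix A).

**One certificate for all competitors.** From these approximants we build a linear functional of the word law. It is nonnegative for every response and small at $\eta$. It is large for any response whose average over a given top tail differs from that of $\eta$. A population with the same record must therefore put little weight on such responses (Appendix B).

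## 4 What slope and gain change

**Theorem 4.1 (Collisions at both ends).** *For each $0<\epsilon<1$ there is $C_\epsilon$ such that the following hold for every $B\ge1$.*

*(a) Two nondecreasing responses with $\theta_2-\theta_1\le B^{-2}$ have equal depth-$B$ word laws and a target gap above $\epsilon$ at some $K\le C_\epsilon B^4$.*

*(b) Two $C_\epsilon B^2$-Lipschitz responses have equal depth-$B$ word laws and a target gap above $\epsilon$ at some $K\le C_\epsilon B^2$.*

Appendix C gives the constructions. Define the *$\epsilon$-horizon* of a class as the supremum of the integers $K_0$ such that $\Omega_{B,K}(\eta)\le\epsilon$ for all $K\le K_0$ and all $\eta$ in the class. Solving (2) for $K$ and applying Theorem 4.1(a) gives the following.

**Corollary 4.2 (Horizons).** *For $0<\epsilon<1$, with constants depending only on $\epsilon$:*

| Response generating the record | $\epsilon$-horizon |
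|---|---|
| Arbitrary (Anonymous, 2026) | $\Theta(B^2)$ |
| One-sided slope $L\ge1$ | $\gtrsim B^3/(\sqrt L\,\log^3(2+L))$ |
| Monotone | $\gtrsim B^3$ and $\lesssim B^4$ |
| Monotone, $\lvert\theta_2-\theta_1\rvert\le B^{-2}$ | $\Theta(B^4)$ |

**Sharpness of the formula.** Suppose a horizon of order $B^a\gamma^{-b}$ holds, up to logarithms, for $B^{-2}\le\gamma\lesssim B^2$. Theorem 4.1 forces $a+2b\le4$ and $a-2b\le2$. Our exponents $(3,1/2)$ meet both constraints with equality. Hence no power law valid on this whole range improves ours anywhere in it.

**Joint labels are necessary.** Nondecreasing responses with equal rank means can have target gap $2\min_{\deg P\le B}\|u^K-P\|_\infty$ (Anonymous, 2026, Appendix A.7). If this is at most $\epsilon$, Markov's polynomial inequality gives $|P'|\le4B^2$ for the minimizer. Comparing $u=1$ with $u=1-t$, where $t=(1-\epsilon)/(8B^2)$, gives $e^{-Kt}\ge(1-\epsilon)/2$. Thus rank means stop at $K=O_\epsilon(B^2)$. Throughout $B^2\ll K\ll B^3$, the worst monotone ambiguity tends to one for rank means and to zero for words.

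## 5 Discussion and Limitations

The quadratic horizon is attained only by responses that both rise and fall very steeply. Under a fixed one-sided slope bound, joint labels extend the range by at least a factor of order $B$.

We do not determine the exponent for the full monotone class, which lies between three and four. The results concern exact word laws and give no sample size. The proof yields $c=1/666$, which we have not optimized and which does not affect the horizon exponents. Competitors may be heterogeneous, but the record must be attainable by a single response. This condition matters: for mixtures of threshold responses, the rank means determine the word law, and the quadratic limit returns.

## A Approximation along a cubic string

Throughout the proofs, $C$ and $c$ denote universal positive constants.

### A.1 Path polynomials

Write $x=1-u$ for the distance from the top, and $\sigma(x)=1-\eta(1-x)$. A *competitor* is any measurable $\tilde\sigma:[0,1]\to[0,1]$. For a competitor put

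$$h(x)=\int_0^x(\tilde\sigma-\sigma).$$

This function is 1-Lipschitz and vanishes at zero.

Consider the operations $f\mapsto\int_0^xf$ and $f\mapsto\int_0^xf\tilde\sigma$. A *path polynomial* $Q$ of degree at most $d$ is a fixed linear combination of strings of at most $d$ such operations, applied to the constant one. Write $Q^{\tilde\sigma}$ for the resulting function; this makes sense for any bounded measurable input. By the product rule, a product of path polynomials is a path polynomial, and degrees add.

At $x=1$, a string of length $k$ equals $1/k!$ times the probability that specified positions of a depth-$k$ word are incorrect. Subsampling recovers $p_k$ from $p_B$ for $k\le B$. Hence

$$p_B(\Pi)=p_B(\eta)\iff\mathbb E_\Pi Q^{\tilde\sigma}(1)=Q^\sigma(1)\ \text{ whenever }\deg Q\le B.\tag{3}$$

After complementing all labels if necessary, $\sigma(x)+Lx$ is nondecreasing. Until the last step of Appendix B.1, we also assume that $\sigma$ is smooth and $\sigma'>-L$.

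### A.2 The string and its tail functions

Put $s=\sigma+2Lx$, $d\nu=s'\,dx$ and $\omega(x)=x(1-x)$. Then

$$s'>L,\qquad\nu[0,x]\le1+2Lx,\qquad\int\omega\,d\nu=\theta_2-\theta_1+L/3\le\gamma.$$

Define

$$Gf(x)=\tfrac12\int_x^1(y-x)^2f(y)\,d\nu(y),\qquad Df=-f'''/s',\qquad e_0=(1-x)^2,\qquad e_k=G^ke_0.$$

We have $DGf=f$ and $De_0=0$, so $\mathcal S_k=\operatorname{span}(e_0,\dots,e_k)$ has dimension $k+1$. Inner products and unmarked norms refer to the measure $\nu$ plus a unit atom at zero.

**Lemma A.1 (Zeros and signs).**

*(i) A nonzero $f\in\mathcal S_k$ has at most $k$ zeros in $[0,1)$. For any $f\in\mathcal S_k$, the function $1-x+f$ has at most $k+1$.*

*(ii) If a nonzero $f\in\mathcal S_k$ has $k$ zeros in $(0,1)$, they are simple. Moreover, for $0\le j\le k$, the numbers $(D^jf)(0)$, $-(D^jf)'(0)$ and $(D^jf)''(0)$ have the strict sign of the $e_k$ coefficient of $f$.*

*(iii) A continuous function with finitely many zeros that is orthogonal to $\mathcal S_k$ changes sign at least $k+1$ times in $(0,1)$.*

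*(iv) The ratio $e_{k+1}/e_k$ decreases on $[0,1)$.*

*Proof.* Let $N$ count zeros in $[0,1)$. For $f\in\mathcal S_k$ we have $f(1)=f'(1)=0$, so Rolle's theorem gives

$$N(f)\le N(f')\le N(f'')\le N(Df)+1.$$

Induction proves the first claim of (i). Adding $1-x$ loses only the condition $f'(1)=0$, which costs one more zero. When $Df\equiv0$, both claims are immediate.

In (ii) the case $k=0$ is direct. For $k\ge1$ all the displayed inequalities are equalities. Thus the zeros of $f',f'',f'''$ are exactly those supplied by Rolle's theorem, and the zeros of $f$ are simple. Each derivative has no zero up to the first zero of its predecessor, so its sign at zero is opposite to its predecessor's. Apply induction to $Df$.

In (iii), suppose there are only $j\le k$ sign changes. Some nonzero element of $\mathcal S_j$ vanishes at these points. By (i) and (ii) it changes sign exactly there, contradicting orthogonality.

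For (iv), note that $f''(1)=0$ when the $e_0$ coefficient of $f$ vanishes, and then $N(f)\le N(Df)$. Hence $N(e_{k+1}-ae_k)\le N(e_1-ae_0)\le1$ for every $a$. The ratio is therefore injective. It is positive and continuous, and it tends to zero at one. □

We also need the bound

$$e_n(0)\le(C\gamma/n^3)^n\qquad(n\ge1).\tag{4}$$

With $x_0=0$ and $x_{n+1}=1$,

$$e_n(0)=2^{-n}\int_{x_1<\dots<x_n}\prod_{i=0}^n(x_{i+1}-x_i)^2\prod_{i=1}^nd\nu(x_i).$$

Write $x_i=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$. Since $x_{i+1}-x_i=\sin(\vartheta_{i+1}+\vartheta_i)\sin(\vartheta_{i+1}-\vartheta_i)$,

$$(x_{i+1}-x_i)^2\le4x_{i+1}(1-x_i)(\vartheta_{i+1}-\vartheta_i)^2.$$

By AM–GM, the integrand is at most $(\pi/(n+1))^{2n+2}\prod_{i=1}^n\omega(x_i)$. The last product integrates to at most $\gamma^n/n!$, which proves (4).

For $\lambda\ge\lambda_*:=2+L^2$, set

$$\Phi_\lambda=\sum_{k\ge0}\lambda^ke_k,\qquad\phi_\lambda=\frac{\Phi_\lambda}{\Phi_\lambda(0)},\qquad v_\lambda=-\frac{\phi_\lambda'}\lambda=\frac{2(1-x)}{\lambda\Phi_\lambda(0)}+\int_x^1(y-x)\phi_\lambda(y)\,d\nu(y).$$

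**Lemma A.2 (Tail functions).** *The function $v_\lambda$ is nonnegative, 6-Lipschitz in $x$, and nonincreasing in both $x$ and $\lambda$. Also*

$$v_\lambda(x)\le\min\{1/(\lambda x),\,4/\sqrt\lambda\},\qquad\int\phi_\lambda\,d\nu\le5.$$

*Proof.* The function $\phi_\lambda$ decreases from one to zero, so

$$1\ge\lambda G\phi_\lambda(0)\ge\frac{\lambda L}2\int x^2\phi_\lambda\,dx\ge\frac{\lambda L}6\Big(\int\phi_\lambda\,dx\Big)^3.$$

Thus $\int\phi_\lambda\,d\nu\le1+2L\int\phi_\lambda\,dx\le5$, and $0\le-v_\lambda'\le6$. The pointwise bounds follow from $\int v_\lambda\,dx=1/\lambda$ and $v_\lambda(1)=0$.

By Lemma A.1(iv), $e_k(x)/e_k(0)$ is nonincreasing in $k$. Its mean under weights proportional to $\lambda^ke_k(0)$ is $\phi_\lambda(x)$. These weights increase stochastically with $\lambda$. Hence $\phi_\lambda$, and with it $v_\lambda$, is nonincreasing in $\lambda$. □

### A.3 Growth of the orthonormal polynomials

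Let $Tf=Gf-(Gf)(0)e_0$. Then $DTf=f$, $Tf(0)=0$ and $\phi_\lambda=e_0+\lambda T\phi_\lambda$. The kernel of $T$ is $\frac12[(y-x)_+^2-(1-x)^2y^2]$, which vanishes at $y=0$. Adding its transpose gives $-\omega(x)\omega(y)$, so

$$\langle Tf,g\rangle+\langle f,Tg\rangle=-\langle\omega,f\rangle\langle\omega,g\rangle.\tag{5}$$

Apply Gram–Schmidt to $e_0,e_1,\dots$. This gives orthonormal functions $f_k=q_k(T)e_0$, where $q_k$ has degree $k$ and positive leading coefficient. The $j$th coefficient of $q_k$ is $(D^jf_k)(0)$, which is positive by Lemma A.1(ii)–(iii). Fix $z=1/\lambda$ and put $E_k=\sum_{j\le k}q_j(z)^2$.

**Lemma A.3 (Growth).** *For $n\ge2$, the quantity $\Lambda=\log(E_n/E_0)$ satisfies*

$$2+\Lambda\ge c\min\{n,\ n^2(\lambda\gamma)^{-1/3}\}.$$

*Proof.* **1. A summation identity.** Let $a_k=\langle Tf_k,f_{k+1}\rangle>0$ and $\rho_k=\sum_{j\le k}\langle\omega,f_j\rangle q_j$. Multiply the recurrence $zq_j(z)=\sum_{i\le j+1}\langle Tf_j,f_i\rangle q_i(z)$ by $q_j(z)$ and sum over $j\le k$. By (5),

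$$a_kq_k(z)q_{k+1}(z)=zE_k+\tfrac12\rho_k(z)^2.\tag{6}$$

This is a polynomial identity, so it also holds with $z$ replaced by zero.

The function $\omega-\rho_k(T)e_0$ is orthogonal to $\mathcal S_k$. It lies in $1-x+\mathcal S_k$ and is positive just below one. By Lemma A.1, it has exactly $k+1$ zeros in $[0,1)$, all of them interior sign changes. Its value at zero is $-\rho_k(0)$. Hence $(-1)^k\rho_k(0)>0$.

**2. An angle estimate.** Put

$$Y_k=\frac{q_k(z)}{q_k(0)},\quad Z_k=\frac{\rho_k(z)}{\rho_k(0)},\quad l_k=\frac1{|\rho_k(0)|},\quad b_k=\sqrt{2zE_k},\quad d_k=\frac{Z_k-Y_k}{l_k}.$$

Then $d_0=0$, and (6) gives $Y_kY_{k+1}=Z_k^2+l_k^2b_k^2$. The polynomial $\rho_{k+1}-\rho_k$ is a multiple of $q_{k+1}$, and the signs of $\rho_k(0)$ alternate. It follows that $d_{k+1}=(Y_{k+1}-Z_k)/l_k$. Comparing real and imaginary parts now verifies

$$Y_k(b_k+id_{k+1})=(b_k+id_k)(Z_k+il_kb_k).$$

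So $\beta_k=\arg(Z_k+il_kb_k)\in(0,\pi)$ satisfies

$$\beta_k=\arctan\frac{d_{k+1}}{b_k}-\arctan\frac{d_k}{b_k},\qquad\sin^2\beta_k=\frac{zE_k}{a_kq_k(z)q_{k+1}(z)}.$$

For fixed $d$, $\arctan(d/b)$ is $\frac12$-Lipschitz in $\log b$. Telescoping gives $\sum_{k<n}\beta_k\le\pi/2+\Lambda/4$.

**3. Geometric means.** By Lemma A.1(iv), $e_n\le e_n(0)e_0$. Therefore

$$\prod_{k<n}a_k=\langle e_n,f_n\rangle/\|e_0\|\le e_n(0).$$

Let $\xi_k=q_k(z)^2/E_k\le1$. For $k\ge1$ we have $\xi_k\le\log(E_k/E_{k-1})$, so $\sum_{k=1}^n\xi_k\le\Lambda$. By (4) and AM–GM,

$$\Big(\frac{cn^3}{\lambda\gamma}\Big)^n\le\prod_{k<n}\frac z{a_k}=e^{\Lambda/2}\prod_{k<n}\sin^2\beta_k\sqrt{\xi_k\xi_{k+1}}\le e^{\Lambda/2}\Big(\frac{2+\Lambda}n\Big)^{2n}\Big(\frac\Lambda{n-1}\Big)^{n-1}.$$

If $\Lambda\le n$, the right side is at most $(C(2+\Lambda)/n)^{3n}$, and taking roots proves the claim. If $\Lambda>n$, the claim is immediate. □

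### A.4 An approximant that detects competitors

**Proposition A.4.** *Let $\lambda\ge\lambda_*$ and $0<\zeta\le1/(2+L)$. There is a path polynomial $w$ of degree at most $C(1+\lambda\gamma)^{1/6}\log(1/\zeta)$ such that*

$$|w^\sigma-v_\lambda|\le\zeta/\sqrt\lambda\quad\text{on }[0,1].\tag{7}$$

*For a universal $C_0\ge1$ and every competitor,*

$$|w^{\tilde\sigma}(x)-v_\lambda(x)-h(x)|\le C_0\big(\zeta/\sqrt\lambda+\sqrt\lambda\,x^2\big)\qquad(0\le x\le\lambda^{-1/2}).\tag{8}$$

*The coefficients of $w$ are bounded in terms of $\lambda$, $L$ and the degree bound.*

*Proof.* **1. Approximation on the true path.** Let $f=E_n^{-1}\sum_{k\le n}q_k(z)f_k$. Then $\|f\|^2=1/E_n\le(2+2L)e^{-\Lambda}$. By Lemma A.3, some $n$ of the stated order gives $\|f\|\le\zeta$.

Define the finite sum $\Psi=\sum_{j\ge0}\lambda^{-j}D^jf$. It satisfies $\Psi(0)=1$ and $D\Psi=\lambda(\Psi-f)$. Every $g\in\mathcal S_n$ equals $g(0)e_0+TDg$, so

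$$\Psi=e_0+\lambda T(\Psi-f).$$

Put $R=\phi_\lambda-\Psi$ and $r=R+f$. Then $R=\lambda Tr$, and (5) gives $\langle r,R\rangle\le0$. Consequently $2\|r\|\|R\|\le\|r-R\|^2\le\zeta^2$.

Let $x$ maximize $|R'|$, and assume the maximum is positive. Since $R(0)=R(1)=R'(1)=0$, either $x=0$ or $R''(x)=0$. Integrating $(RR''-R'^2/2)'=RR'''$ from $x$ to one yields

$$R'(x)^2=-2\lambda\int_x^1Rr\,d\nu\le\lambda\zeta^2.$$

Thus $-\Psi'/\lambda$ is uniformly within $\zeta/\sqrt\lambda$ of $v_\lambda$.

**2. Initial values.** Put $A_k=\lambda^{-k}D^k\Psi=\sum_{j\ge k}\lambda^{-j}D^jf$. The function $f$ is a positive combination of the $f_k$. By Lemma A.1(ii), the numbers $A_k(0)$, $-A_k'(0)$ and $A_k''(0)$ are therefore nonnegative and nonincreasing in $k$. For $k=0$, Lemma A.2 and step 1 give

$$A_0(0)=1,\qquad-A_0'(0)\le5\sqrt\lambda,\qquad A_0''(0)=2+\lambda\int(1-y^2)(\phi_\lambda-r)\,d\nu\le7\lambda.$$

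The last bound uses $\int|r|\,d\nu\le\sqrt{1+2L}\,\zeta\le1$. The atom at zero also gives $|1-A_1(0)|=|f(0)|\le\zeta$.

**3. Extension to all paths.** Set $U_k=-A_k'/\sqrt\lambda$ and $V_k=A_k''/\lambda+sA_{k+1}$. These functions vanish for $k>n$, have universally bounded initial values, and satisfy

$$A_k'=-\sqrt\lambda\,U_k,\qquad U_k'=\sqrt\lambda\,(sA_{k+1}-V_k),\qquad V_k'=-\sqrt\lambda\,sU_{k+1}.$$

Keep the initial values and replace $s$ by $\tilde s=\tilde\sigma+2Lx$. Solving downward from $k=n$ produces path polynomials of degree $O(n)$, with coefficients bounded as claimed. Take $w=U_0/\sqrt\lambda$. Step 1 gives (7).

For $x\le\lambda^{-1/2}$ we have $0\le\tilde s\le3$. By Grönwall's inequality in the maximum norm, every variable stays within $C\sqrt\lambda\,x$ of its initial value. Hence

$$(w^{\tilde\sigma})'=\tilde sA_1(0)-V_0(0)+O(\sqrt\lambda\,x).$$

Subtract the same formula for $\sigma$ and integrate. This gives $w^{\tilde\sigma}-w^\sigma=A_1(0)h+O(\sqrt\lambda\,x^2)$. Since $|h(x)|\le\lambda^{-1/2}$, (8) follows. □

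## B From approximation to a word certificate

### B.1 Certifying one tail average

**Proposition B.1.** *Let $\varepsilon>0$ be below a universal constant, and let $0<t\le\varepsilon/(2+L)$. There is a path polynomial $Q$ of degree at most*

$$C\varepsilon^{-110}\log(2+L)\,(t^{-1}+\gamma t^{-2})^{1/6}\tag{9}$$

*such that $Q^\sigma(1)\le C\varepsilon$ and, for every competitor,*

$$Q^{\tilde\sigma}(1)\ge0,\qquad|h(t)|/t\le C\varepsilon+Q^{\tilde\sigma}(1).$$

*Proof.* **1. Construction.** Put

$$\delta=t/\varepsilon,\qquad\tau=\varepsilon^{11},\qquad\kappa=200C_0\varepsilon^2,\qquad\lambda_j=2^{-j}\delta^{-2}.$$

Let $J\ge0$ be the last index with $\lambda_J\ge\lambda_*$. For $0\le j\le J$, write $v_j=v_{\lambda_j}$. Take $w_j$ from Proposition A.4 with $\lambda=\lambda_j$ and $\zeta=\tau^34^{-j}/(2+L)$. Define

$$z_j=\frac{w_j}{v_j(0)+\delta},\qquad m_j=\lceil\tau^{-5}\rceil(j+1)^5,\qquad\chi=\prod_{j=0}^J\big[1-(1-z_j^2)^{m_j}\big]^2,\qquad X=\int_0^x\chi.$$

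Here $\chi$ is a cutoff, and $X$ is a clock that runs while the cutoff is on. By Jackson's theorem, some ordinary polynomial $P$ of degree at most $C\tau^{-4}$ is within $\tau\delta$ of $v_0$ on $[0,\min\{1,2\delta/\tau^3\}]$. Set

$$Q=\frac{40}{(\kappa\delta)^5}\int_0^x\chi\,\big(w_0-P(X)\big)^4.$$

This is nonnegative on every path.

We have $1+\lambda_j\gamma\le2^{-j/2}(t^{-1}+\gamma t^{-2})$. Summing over $j$ gives

$$\deg\chi\le4\sum_jm_j\deg w_j\le C\tau^{-6}\log(2+L)\,(t^{-1}+\gamma t^{-2})^{1/6}.$$

Composition with $P$ costs a further factor $C\tau^{-4}$, which gives (9).

We use two observations on both the true path and the competitors.

*(Threshold.)* If $\tau^2/(16(j+1)^2)\le|z_j|\le1$ for all $j$, then $1-\chi\le2\sum_je^{-(j+1)/(256\tau)}\le\tau^2$.

*(Clock.)* Let $a\ge\tau\delta$. Suppose that on $[0,x]$ we have $\chi\le1$ everywhere and $\chi\ge1-\tau^2$ wherever $v_0\ge a$. Then

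$$0\le v_0(X(x))-v_0(x)\le a+6\tau\delta.\tag{10}$$

Indeed, $\{v_0\ge a\}$ is an initial interval, possibly empty, of length at most $\delta/\tau$. On it the clock lags by at most $\tau\delta$. Beyond it, both values of $v_0$ lie in $[0,a+6\tau\delta]$.

**2. The true path.** By (7), $|z_j|\le1$ everywhere, so every factor of $\chi$ lies in $[0,1]$.

For $x\ge\delta/\tau^3$, put $y=\tau^3x/\delta\in[1,1/\delta]$ and $j=\min\{J,\lfloor\log_4y\rfloor\}$. Lemma A.2 and (7) give

$$|z_j(x)|\le\frac{2^j\delta}x+\frac{\tau^32^{-j}}{2+L}\le3\tau^3y^{-1/2}.$$

When $j=J$, the last step uses $2^{-J/2}=\delta\sqrt{\lambda_J}\le2\delta(2+L)$. Thus $\chi\le(m_jz_j^2)^2\le C\tau^2(1+\log y)^{10}y^{-2}$. Integrating gives $X(1)\le2\delta/\tau^3$.

Where $v_0(x)\ge\tau\delta$, we have $x\le\delta/\tau$. Since $v_j\ge v_0$, we also have $w_j\ge\tau\delta/2$ there. The Lipschitz bound gives $v_j(0)+\delta\le w_j+7\delta/\tau$, so $z_j\ge\tau^2/16$. The threshold observation and (10), with $a=\tau\delta$, now give $|w_0-P(X)|\le9\tau\delta$ on $[0,1]$. Hence

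$$Q^\sigma(1)\le C\tau/\kappa^5\le C\varepsilon.$$

**3. A competitor near the top.** On $[0,t]$, (8) gives

$$|w_j-v_j-h|\le2^{-j/2}\kappa\delta/100.$$

In particular $|w_j-v_j(0)|\le7t+\kappa\delta\le\delta$. So $|z_j|\le1$, $\chi\le1$ and $X(x)\le x$ on this interval, and

$$\big|w_0-P(X)-h+[v_0(X)-v_0(x)]\big|\le\kappa\delta/50.\tag{11}$$

The bracket is nonnegative.

Call $x\in[0,t]$ *active* if, for every $j$,

$$|v_j(x)+h(x)|\ge\alpha_j:=2^{-j/2}\kappa\delta/100+\tau\delta/(j+1)^2.$$

Note that $\sum_j\alpha_j\le\kappa\delta/10$. At an active point, $|w_j|\ge\tau\delta/(j+1)^2$ and $v_j(0)+\delta\le|w_j|+2\delta$. The threshold observation therefore gives $\chi\ge1-\tau^2$ there.

Suppose that $|h(t)|\ge6\kappa\delta$. We find a set of active points, of measure at least $4\kappa\delta/5$, on which $|w_0-P(X)|\ge\kappa\delta/2$.

*Case 1: $h\le-2\kappa\delta$ somewhere in $[0,t]$.* For $y\in[\kappa\delta,2\kappa\delta]$, let $x(y)$ be the first point where $h=-y$. It increases with $y$, so $v_j(x(y))-y$ decreases at rate at least one. The values of $y$ that violate the $j$th condition thus lie in an interval of length $2\alpha_j$. Hence $x(y)$ is active outside a set of measure $\kappa\delta/5$. Since $h$ is 1-Lipschitz, the active points with $h\le-\kappa\delta$ have measure at least $4\kappa\delta/5$. On them, (11) gives $w_0-P(X)\le-\kappa\delta/2$.

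*Case 2: $h>-2\kappa\delta$ throughout $[0,t]$.* Then $h(t)\ge6\kappa\delta$. Every point with $v_0\ge3\kappa\delta$ is active, so (10) bounds the bracket in (11) by $4\kappa\delta$. On $[t-\kappa\delta,t]$ we have $h\ge5\kappa\delta$. These points are active and satisfy $w_0-P(X)\ge\kappa\delta/2$.

In both cases $Q^{\tilde\sigma}(1)\ge1\ge|h(t)|/t$. If instead $|h(t)|<6\kappa\delta$, then $|h(t)|/t\le C\varepsilon$.

**4. Removing smoothness.** For general $\sigma$, extend it by constants, mollify, and mix in a vanishing proportion of the function $x$. This gives smooth $\sigma_i:[0,1]\to[0,1]$ with $\sigma_i'>-L$, $\sigma_i\to\sigma$ in $L^1$, and $\gamma_i\to\gamma$.

The certificates for the $\sigma_i$ have bounded degree. They also have bounded coefficients, by Proposition A.4 and because each $P$ is bounded on a fixed interval. Pass to a coefficientwise convergent subsequence. Iterated integrals are continuous under bounded $L^1$ convergence, so all the asserted inequalities pass to the limit. □

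### B.2 Proof of Theorem 3.1

Let $\varepsilon$ be small, and suppose that

$$B\ge C_1\varepsilon^{-111}\log(2+L)\,(K+\gamma K^2)^{1/6}$$

for a sufficiently large universal $C_1$. We show that $\Omega_{B,K}(\eta)\le C\varepsilon$. Together with $\Omega_{B,K}\le1$, this proves (2) with $c=1/666$.

If $K\le(2+L)\varepsilon^{-2}$, then $K^3\le9\varepsilon^{-4}(K+LK^2)\le\varepsilon^6B^6$. The claim then follows from (1).

Otherwise, integration by parts gives, for each competing response $\tilde\eta$,

$$|\theta_K(\tilde\eta)-\theta_K(\eta)|\le\int_0^1\frac{|h(t)|}t\,K(K-1)t(1-t)^{K-2}\,dt.$$

The weight is a probability density with mean $2/(K+1)$. It puts mass at most $3\varepsilon$ outside $[\varepsilon/K,\ \varepsilon/(2+L)]$, and $|h(t)|/t\le1$ always.

For $t$ in that interval, the degree (9) is at most $B$. If $p_B(\Pi)=p_B(\eta)$, then Proposition B.1 and (3) give

$$\mathbb E_\Pi|h(t)|/t\le C\varepsilon+\mathbb E_\Pi Q^{\tilde\sigma}(1)=C\varepsilon+Q^\sigma(1)\le C\varepsilon.$$

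Integrating over $t$ completes the proof. □

## C Exact collisions

**Lemma C.1 (Cancellation; Yang & Liu, 2008).** *Let $R\ge2$ be an integer. Let $W$ be bounded and measurable, with $W(-\varphi)=W(\varphi+\pi)=-W(\varphi)$. Define $g(\sin^2(\vartheta/2))=W(R\vartheta)$ for $0\le\vartheta\le\pi$. Then $Q^g(1)=Q^{-g}(1)$ for every path polynomial $Q$ of degree below $R$.*

*Proof (after Murota et al., 2026, Lemma 1).* Consider the planar path with velocity $\frac12\sin(\vartheta-\psi)\,(1,W(R\vartheta))$ on $[0,2\pi]$. Its iterated integrals of order $k$ are trigonometric polynomials in $\psi$ of degree at most $k$. The formal series of iterated integrals multiplies under concatenation of paths and inverts under reversal.

At each of the $2R$ values $\psi=(j+\frac12)\pi/R$, the velocity is odd about $\psi$. After a cyclic shift the path then retraces itself, so its series is the identity. The integrals of orders $1\le k<R$ therefore have more than $2k$ zeros and vanish for all $\psi$. At $\psi=0$, the path is the one for $g$ followed by the reversal of the one for $-g$. □

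**Proof of Theorem 4.1.** Fix a small $\beta>0$. In each part we find a collision $\eta_\pm$ and a number $0<a\le1$ such that

$$\eta_+(1-x)-\eta_-(1-x)\ge1-\sqrt\beta\qquad(2\beta a\le x\le a).\tag{12}$$

For $K=\lceil1/(a\sqrt\beta)\rceil$, the winner's distance from the top lies in this interval with probability at least $1-4\sqrt\beta-e^{-1/\sqrt\beta}$. The target gap thus exceeds $\epsilon$ once $\beta$ is small in terms of $\epsilon$.

**(a)** Take $R=2B+1$ and $W=-\operatorname{sgn}\sin$. Put

$$t_1=\sin^2\frac\pi{2R}\in[R^{-2},B^{-2}],\qquad\alpha=\beta^2t_1,\qquad s_\pm(t)=\int_0^t(1\pm g).$$

Both $s_\pm$ are nondecreasing, and Lemma C.1 gives $\int_0^1s_\pm=1/2$. With $M=\alpha+1/2$, consider the curves

$$t\mapsto\frac1M\Big(\int_0^t(\alpha+s_\pm),\ \int_0^ts_\pm\Big).$$

They are graphs over $x\in[0,1]$ with nondecreasing slopes $\sigma_\pm=s_\pm/(\alpha+s_\pm)$. So $\eta_\pm(1-x)=\alpha/(\alpha+s_\pm)$ defines two nondecreasing responses.

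Iterated integrals do not depend on the parametrization. Those of order at most $B$ along these curves are path polynomials of degree at most $2B$ in $\pm g$. Lemma C.1 and (3) give $p_B(\eta_+)=p_B(\eta_-)$. Also $\theta_2-\theta_1\le\theta_1=\alpha/M\le B^{-2}$.

On $[0,t_1]$ we have $s_+=0$ and $s_-=2t$. Thus $\eta_+(1-x)=1$ for $x\le a:=\beta^2t_1^2/M$. The other response is at most $\sqrt\beta$ from $t=\beta^{3/2}t_1$ onward, and that parameter corresponds to $x=(\alpha t+t^2)/M\le2\beta a$. This proves (12) with $K\le C_\epsilon B^4$.

**(b)** Take $R=B+1$. On $[0,\pi]$, let $W$ be zero within $\sqrt\beta$ of the endpoints, one at distance at least $2\sqrt\beta$ from them, and linear in between. Extend $W$ by the required symmetries, and set $\eta_\pm(1-x)=(1\pm g(x))/2$.

The word laws agree by Lemma C.1 and (3). The chain rule gives $|g'|\le\pi R^2/\beta$ almost everywhere. Finally, $g=1$ on $[\beta/R^2,\ 1/(2R^2)]$. This is (12) with $a=1/(2R^2)$, so $K\le C_\epsilon B^2$. □
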